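\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\title{Does Stable Barycentric Reward Fusion\\ Need the Triangle Inequality?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated inverse reinforcement learning (IRL), a server must turn several imperfect reward estimates into one. Millard and Baheri do this with a Wasserstein barycenter, and they bound the resulting error in distribution, reward and parameter space. Their argument chains a normalization estimate, a comparison with total variation, and the triangle inequality for $W_2$. This paper replaces all three by one operation on a transport plan: shrink its columns, then put back the missing mass. The proof uses nothing about optimal transport beyond the definition of $W_2$. It gives the full theorem, with each bound improved by a factor of at least $\sqrt2$, and the new constant in the Wasserstein bound is optimal.
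\end{abstract}

\section{Introduction}
Agents that share a task but cannot share demonstrations can each learn a reward locally and leave it to a server to combine the results. Local estimates are inexact, so the fusion rule needs a guarantee that small client errors produce a small global error. \citet[Theorem~1]{millard2026can} give such a guarantee for the Wasserstein barycenter of the normalized rewards. If the weighted average of the clients' $\ell_1$ errors is $\varepsilon$, then the fused distribution, reward and parameters all have error $O(\sqrt\varepsilon)$.

Their proof sketch follows the error from one distance to the next. A quotient-rule estimate passes from rewards to total variation. A coupling inequality passes from total variation to $W_2$. The triangle inequality for $W_2$ then passes from the clients to the barycenter. This last fact is the deepest of the three: its standard proof glues two couplings along a common marginal and applies Minkowski's inequality \citep[Section~2.4]{peyre2019computational}.

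We compare objectives instead. Editing one transport plan shows that the function minimized by the server is uniformly close to $W_2^2(\cdot,p^\star)$, where $p^\star$ is the normalized true reward. The server therefore nearly minimizes its own squared error, whose minimum is zero. The paper makes two contributions:
\begin{enumerate}
\item We give a short, complete proof of the stability and parameter-error theorem that needs no quotient rule, no gluing, and no triangle inequality for $W_2$ or for the ground metric.
\item We obtain smaller constants from the same proof, and show by a two-point example that the Wasserstein constant cannot be lowered further.
\end{enumerate}

\section{Related Work}\label{sec:related}
Barycentric reward fusion combines local maximum entropy IRL \citep{ziebart2008maximum} with the barycenters of \citet{agueh2011barycenters}, as an alternative to parameter averaging \citep{mcmahan2017communication}. The method and the two theorems reproved below are due to \citet{millard2026can}, and we know of no proof of their stability theorem other than the original sketch. Later work by \citet{millard2026federated} treats a different stability question, for critics constrained to stay near a barycentric reference.

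Our tools come from statistical and computational optimal transport. Scaling a matrix down and restoring its marginals with a rank-one term is the rounding procedure of \citet[Algorithm~2]{altschuler2017near}. Comparing the minimizers of two uniformly close objectives is a classical device of learning theory. It is applied to barycenters by \citet[Theorem~3.1]{heinemann2022randomized}, whose argument is the closest to ours, and by \citet[Corollary~4.4]{portales2025sample}. Heinemann et al.\ obtain uniform closeness from a Lipschitz estimate for $W_p^p$ that \citet{sommerfeld2018inference} prove by gluing. The quantity $t$ in our proof is the weighted Jaccard distance. Our last step, which returns from $W_2$ to rewards and parameters, is that of Millard and Baheri with the details supplied; see also \citet[Theorem~4]{gibbs2002choosing}.

What we add is the observation that a single rounding step, set up directly from the unnormalized rewards, handles both the normalization and the barycenter. None of the cited results is assumed below.

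\section{Preliminaries \& Problem Formulation}\label{sec:prelim}

\subsection{Wasserstein Barycenter}
Let $(X,d)$ be a metric space with $n$ points, and let $\Delta_n$ be the set of probability vectors on $X$. A \emph{coupling} of $\mu,\nu\in\Delta_n$ is a nonnegative matrix with row sums $\mu$ and column sums $\nu$. The \emph{cost} of a nonnegative matrix $\Gamma$ is $\sum_{x,y}d(x,y)^2\,\Gamma_{xy}$, and $W_2^2(\mu,\nu)$ is the least cost of a coupling. The diagonal coupling gives $W_2(\mu,\mu)=0$. A \emph{barycenter} of $p_1,\dots,p_K\in\Delta_n$ with weights $\alpha\in\Delta_K$ is any minimizer over $\Delta_n$ of
\[
F(\mu):=\sum_{i=1}^K\alpha_i\,W_2^2(\mu,p_i).
\]
Inequalities, minima and maxima of vectors are taken entrywise.

\subsection{Problem Formulation}
Each of $K$ clients reports an estimate $\hat r_i\in\R^n$ of a population reward $r^\star\in\R^n$. How the estimates were learned plays no role. We keep the two assumptions of \citet{millard2026can}.

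\begin{assumption}[Finite support]\label{ass:support}
Rewards are indexed by a common state--action space $X$ with $n$ points and metric $d$. Its diameter is $D$, and distinct points are at distance at least $\delta>0$.
\end{assumption}

\begin{assumption}[Features]\label{ass:features}
The feature matrix $\Phi\in\R^{n\times k}$ has rank $k$. We write $\kappa_\Phi$ for the reciprocal of its smallest singular value.
\end{assumption}

\section{Methodology}\label{sec:method}
We recall the fusion rule to be analyzed.

\subsection{Aggregation}
Let $\sigma>0$ be such that $r^\star+\sigma\one$ and every $\hat r_i+\sigma\one$ have positive entries. With $Z(r):=\one^\top(r+\sigma\one)$ and $Z^\star:=Z(r^\star)$, put
\[
p_i:=\frac{\hat r_i+\sigma\one}{Z(\hat r_i)},\qquad
p^\star:=\frac{r^\star+\sigma\one}{Z^\star},\qquad
Z_{\min}:=\min\{Z^\star,Z(\hat r_1),\dots,Z(\hat r_K)\}.
\]
The server selects a barycenter $\bar p$ of $p_1,\dots,p_K$ with weights $\alpha$. There may be several, and our results hold for all of them.

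\subsection{Parameter Recovery}
As in the original theorem, the fused reward is taken at scale $Z^\star$, so that $\bar r:=Z^\star\bar p-\sigma\one$. Parameters are fitted by least squares. With $\Phi^+:=(\Phi^\top\Phi)^{-1}\Phi^\top$,
\[
\hat\theta:=\Phi^+\bar r,\qquad
\theta^\star:=\argmin_\theta\|\Phi\theta-r^\star\|_2=\Phi^+r^\star .
\]

\section{Theoretical Results}\label{sec:theory}
We begin with the main theorem. In each line, the rightmost expression is the bound of \citet[Theorem~1]{millard2026can}.

\begin{theorem}[Stability and parameter error]\label{thm:main}
Under Assumptions~\ref{ass:support} and~\ref{ass:features}, let $\|\hat r_i-r^\star\|_1\le\varepsilon_i$ for every $i$, and set $\varepsilon:=\sum_i\alpha_i\varepsilon_i$. Then
\begin{alignat}{2}
W_2(\bar p,p^\star)&\le D\sqrt{\frac{2\varepsilon}{Z^\star}}
&&\le\frac{2D}{\sqrt{Z_{\min}}}\,\sqrt\varepsilon,\label{eq:T1}\\
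\|\bar r-r^\star\|_2&\le\frac{2D}{\delta}\sqrt{Z^\star\varepsilon}
&&\le\frac{2\sqrt2\,DZ^\star}{\delta\sqrt{Z_{\min}}}\,\sqrt\varepsilon,\label{eq:T2}\\
\|\hat\theta-\theta^\star\|_2&\le\kappa_\Phi\frac{2D}{\delta}\sqrt{Z^\star\varepsilon}
&&\le\kappa_\Phi\frac{2\sqrt2\,DZ^\star}{\delta\sqrt{Z_{\min}}}\,\sqrt\varepsilon.\label{eq:T3}
\end{alignat}
\end{theorem}

\begin{proof}
The second inequality in each line holds because $Z_{\min}\le Z^\star$.

\smallskip\noindent
(1) \emph{Shrink and refill.} We claim that for every $i$ and every $\mu\in\Delta_n$,
\begin{equation}\label{eq:key}
\bigl|W_2^2(\mu,p^\star)-W_2^2(\mu,p_i)\bigr|\le D^2\varepsilon_i/Z^\star .
\end{equation}
Put $u=\hat r_i+\sigma\one$, $v=r^\star+\sigma\one$, $M=\one^\top\max(u,v)$ and $w=\min(u,v)/M$. Since $M$ is at least $Z(\hat r_i)$ and at least $Z^\star$,
\[
w\le p_i,\qquad w\le p^\star,\qquad
t:=1-\one^\top w=\|u-v\|_1/M\le\varepsilon_i/Z^\star .
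\]
We may assume $t>0$, as otherwise $p_i=p^\star$. Take an optimal coupling of $\mu$ and $p_i$, and scale its columns down so that the column sums become $w$. The resulting matrix $\Gamma$ costs at most $W_2^2(\mu,p_i)$. The deficits $a=\mu-\Gamma\one$ and $b=p^\star-w$ are nonnegative and each sums to $t$, so $\Gamma+ab^\top/t$ is a coupling of $\mu$ and $p^\star$. The added term has total mass $t$ and so costs at most $D^2t$. Thus $W_2^2(\mu,p^\star)\le W_2^2(\mu,p_i)+D^2t$. Exchanging the roles of $p_i$ and $p^\star$ gives \eqref{eq:key}.

\smallskip\noindent
(2) \emph{Compare the objectives.} Averaging \eqref{eq:key} with weights $\alpha_i$ shows that $F$ is everywhere within $\eta:=D^2\varepsilon/Z^\star$ of $W_2^2(\cdot,p^\star)$. Hence
\[
W_2^2(\bar p,p^\star)\le F(\bar p)+\eta\le F(p^\star)+\eta\le2\eta,
\]
which is \eqref{eq:T1}.

\smallskip\noindent
(3) \emph{Count the mass that moves.} Let $Q$ be an optimal coupling of $\bar p$ and $p^\star$, and let $m\le1$ be the sum of its off-diagonal entries. Its cost is at least $\delta^2m$, so $m^2\le m\le2\eta/\delta^2$. With $e_x$ denoting the standard basis vectors,
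\[
\|\bar r-r^\star\|_2=Z^\star\Bigl\|\sum_{x\ne y}Q_{xy}(e_x-e_y)\Bigr\|_2
\le\sqrt2\,Z^\star m\le\frac{2Z^\star\sqrt\eta}{\delta},
\]
which is \eqref{eq:T2}. Finally, $\hat\theta-\theta^\star=\Phi^+(\bar r-r^\star)$ and $\Phi^+$ has operator norm $\kappa_\Phi$, which gives \eqref{eq:T3}.
\end{proof}

Using $m\le2\eta/\delta^2$ directly in step~(3) also gives a rate that is linear in $\varepsilon$:
\begin{equation}\label{eq:linear}
\|\bar r-r^\star\|_2\le2\sqrt2\,(D/\delta)^2\,\varepsilon .
\end{equation}

The policy guarantee of \citet[Theorem~2]{millard2026can} follows from the same comparison as in step~(2). Fix a discount $\gamma\in(0,1)$, and let $\rho_i^\pi\in\Delta_n$ be the normalized discounted occupancy measure of a policy $\pi$ under the dynamics of client $i$. The return is $J_i(\pi;r):=\langle\rho_i^\pi,r\rangle/(1-\gamma)$, and $\pi_r$ denotes a policy that maximizes it.

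\begin{theorem}[Policy performance]\label{thm:policy}
For every client $i$ and all $r,s\in\R^n$,
\[
0\le J_i(\pi_r;r)-J_i(\pi_s;r)\le\frac{2\|r-s\|_\infty}{1-\gamma}.
\]
Consequently, under the hypotheses of Theorem~\ref{thm:main},
\[
J_i(\pi_{r^\star};r^\star)-J_i(\pi_{\bar r};r^\star)
\le\frac{4D\sqrt{Z^\star\varepsilon}}{(1-\gamma)\,\delta}
\le\frac{4\sqrt2\,DZ^\star}{(1-\gamma)\,\delta\sqrt{Z_{\min}}}\,\sqrt\varepsilon .
\]
\end{theorem}

\begin{proof}
The lower bound is the optimality of $\pi_r$. The objectives $J_i(\cdot\,;r)$ and $J_i(\cdot\,;s)$ differ everywhere by at most $\xi:=\|r-s\|_\infty/(1-\gamma)$, so
\[
J_i(\pi_r;r)\le J_i(\pi_r;s)+\xi\le J_i(\pi_s;s)+\xi\le J_i(\pi_s;r)+2\xi .
\]
For the second claim, take $r=r^\star$ and $s=\bar r$, and use $\|\cdot\|_\infty\le\|\cdot\|_2$ with \eqref{eq:T2}.
\end{proof}

\section{Case Study: Two Points}\label{sec:example}
One exactly solvable instance tests the constants. Let $X=\{1,2\}$, so that $D=\delta$, and take two clients with equal weights. For $0<\sigma<h<1$, let
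\[
r^\star+\sigma\one=\hat r_1+\sigma\one=(1,h),\qquad \hat r_2+\sigma\one=(1,2h).
\]
With $\varepsilon_1=0$ and $\varepsilon_2=h$ we have $\varepsilon=h/2$ and $Z^\star=Z_{\min}=1+h$. On two points $W_2^2(\mu,\nu)=D^2|\mu(2)-\nu(2)|$, so every vector on the segment from $p_1$ to $p_2$ minimizes $F$. For the barycenter $\bar p=p_2$,
\[
W_2^2(\bar p,p^\star)=\frac{D^2h}{(1+h)(1+2h)}=\frac1{1+2h}\cdot\frac{2D^2\varepsilon}{Z^\star},
\qquad
\|\bar r-r^\star\|_2=\frac{2\sqrt2\,\varepsilon}{1+2h}.
\]
Letting $h\to0$ shows that the numerical constants in the first inequality of \eqref{eq:T1} and in \eqref{eq:linear} cannot be reduced.

\section{Discussion}\label{sec:discussion}
Table~\ref{tab:compare} lists what each argument needs when written out in full. The original sketch quotes the inequality $W_2^2\le D^2\,\mathrm{TV}$, whose usual proof shrinks the diagonal coupling and refills it with a product term. Step~(1) performs that construction starting from an arbitrary optimal coupling, at no extra effort. The work behind this one quoted inequality is therefore enough to reach \eqref{eq:T1}, and the two estimates around it can be dropped. Since steps~(1) and~(2) use only that the cost lies in $[0,D^2]$ and vanishes on the diagonal, they apply unchanged to asymmetric and non-metric costs.

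\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
\begin{tabular}{lcc}
\toprule
Ingredient & \citet{millard2026can} & This paper\\
\midrule
Quotient-rule bound for normalization & yes & no\\
Gluing of couplings (for the $W_2$ triangle inequality) & yes & no\\
Minkowski's inequality on the glued coupling & yes & no\\
Triangle inequality for $d$ & yes & no\\
\midrule
One explicit coupling & yes & yes\\
Minimality, $F(\bar p)\le F(p^\star)$ & yes & yes\\
Passage to rewards and parameters & yes & yes\\
\midrule
Resulting bound on $W_2^2(\bar p,p^\star)$ & $4D^2\varepsilon/Z_{\min}$ & $2D^2\varepsilon/Z^\star$\\
\bottomrule
\end{tabular}
\end{table}

The limitations of the original statement remain. It concerns exact barycenters, while implementations use entropic regularization, and it reconstructs the reward at the scale $Z^\star$, which a server need not know. It also makes no comparison with parameter averaging. Our example has $D=\delta$, so it does not show that the dependence on $D/\delta$ is optimal.

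\section{Conclusion}
The stability of barycentric reward fusion does not depend on $W_2$ being a metric. Replacing a client's reward by the true one changes any optimal transport cost by at most $D^2\varepsilon_i/Z^\star$, and minimality of the barycenter then gives the theorem of Millard and Baheri with a sharp Wasserstein constant. A natural next step is a comparably short analysis of the regularized barycenters used in practice.

\end{document}
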